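# Learned Prototypes Break Down at Vanishing Label Noise: One Sharp Threshold for All Losses from CE to MAE

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing features and keeping the logit scale $s$ small is an effective defense against noisy labels. It works markedly better when the class prototypes are anchored at a regular simplex than when they are learned. We prove that the difference is already present at the global minimizers of the population risk, and we determine its size. Anchored prototypes tolerate any noise that leaves the clean label the most likely one. With $k$ balanced classes, learned prototypes break down at noise rate $(1+o(1))(e^s-1)/k$. Below this rate, balanced noise causes no errors. Just above it, there is a class-conditional noise under which every global minimizer misclassifies every input, because each feature collapses exactly onto the prototype of a wrong class. The threshold is the same for cross-entropy, focal loss, GCE, SCE, MAE and every loss between them. It also equals, up to a factor $1+o(1)$, the per-class Lipschitz constant that earlier theory makes small in order to gain robustness.

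## 1. Introduction

A cosine classifier compares a unit feature vector with $k$ unit prototypes and passes the cosines, multiplied by a scale $s$, to a softmax (Wang et al., 2017). A small scale bounds the loss of a mislabeled example, which makes the model attractive when annotations are unreliable. The prototypes can be obtained in two ways.

**Learned Prototypes.** The usual choice trains them together with the features. On clean balanced data, cross-entropy (CE) then leads to a regular simplex, with each feature equal to its own prototype.

**Anchored Prototypes.** Prototype-anchored learning (PAL; Zhou et al., 2022) fixes that simplex before training. Its authors bound the effect of symmetric noise through a Lipschitz constant $\lambda_{\mathrm{PAL}}$, which decreases with $s$. They also report that, at the same $s$, unanchored training is less accurate and leaves some prototypes very close together.

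Their theory compares upper bounds, so it leaves the main question open. Is anchoring needed, or can learned prototypes do as well given enough data and a robust loss?

We answer this for the population risk with unrestricted features. In this setting a failure cannot be blamed on memorization, optimization or limited capacity. The contributions are the following.

- We find the exact breakdown point of learned prototypes. It is $(1+o(1))\lambda_{\mathrm{PAL}}/k$, and under balanced noise the worst-case error jumps there from 0 to 1.
- We show that this point is the same for all losses from CE to MAE, including those that are nonconvex in the logits. None of them can replace anchoring.
- We show that regular simplices are the only calibrated anchors for CE. We also show that, at any constant noise rate, the failure of learned prototypes can survive approximate minimization.

## 2. Related Works

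### 2.1 Noise-tolerant Learning

Symmetric losses such as MAE and the unhinged loss tolerate symmetric noise over any hypothesis class (van Rooyen et al., 2015; Ghosh et al., 2017). Guarantees for asymmetric noise assume that one hypothesis attains the smallest possible clean loss at every input (Ghosh et al., 2017; Zhou et al., 2021). An anchored simplex has this property relative to its attainable logits. Learned prototypes do not, since the classes compete for them.

GCE (Zhang & Sabuncu, 2018), SCE (Wang et al., 2019), normalized losses (Ma et al., 2020) and logit clipping (Wei et al., 2023) trade fitting ability for robustness. Paquin et al. (2026) relate smooth symmetric losses at small logits to the unhinged loss. The closest negative result is that of Long & Servedio (2010). It needs a convex loss and a restricted linear class, and ours needs neither.

### 2.2 Fixed and Learned Prototypes

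Fixed classifiers were proposed by Hoffer et al. (2018), Mettes et al. (2019) and Yang et al. (2022), among others. Learned ones exhibit neural collapse (Papyan et al., 2020). For clean balanced labels on the sphere this was proved by Lu & Steinerberger (2022) and Yaras et al. (2022), and Li et al. (2026) study the role of the scale. Label smoothing, which amounts to symmetric noise, preserves the simplex (Guo et al., 2024).

The known way for learned prototypes to merge is minority collapse, which is driven by class imbalance (Fang et al., 2021; Hong & Ling, 2024). In our examples both the clean and the observed labels are exactly balanced.

We borrow two standard tools: convexity of the set of attainable logits, as in Fang et al. (2021), and the extra-dimension variation from low-rank semidefinite optimization (Journée et al., 2010).

## 3. Preliminaries and Motivation

### 3.1 Preliminaries

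**Label Noise.** An input $x$ has a clean label $y=y(x)$, uniformly distributed on $[k]$. Its observed label $\tilde y$ has conditional law $p(x)$. Put $\eta(x)=1-p_y(x)$. The *noise rate* is $\mathbb E\,\eta(x)$. The noise is *$\eta$-balanced* if
$$\eta(x)\le\eta\ \text{ for all }x,\qquad \mathbb P(\tilde y=j,\ y\ne j)\le \eta/k\ \text{ for all }j.$$
Class-conditional noise has $p_j(x)=T_{yj}$. It is $\eta$-balanced whenever $T$ is doubly stochastic with diagonal entries at least $1-\eta$.

**Cosine Classifier.** Let $d\ge k+1$. The prototypes $W=(w_1,\dots,w_k)$ lie on $\mathbb S^{d-1}$, and the feature $z=z(x)\in\mathbb S^{d-1}$ is an arbitrary measurable function. Define
$$c=W^\top z,\qquad q=\operatorname{softmax}(sc),\qquad R(W,z)=\mathbb E\sum_j p_j\,\ell(q_j).$$
The sample margin is $\gamma(x)=c_y-\max_{j\ne y}c_j$. Unless $W$ is said to be fixed, a *minimizer* is a global minimizer of $R$ over both $W$ and $z$. One exists by compactness and measurable selection.

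**Admissible Losses.** A $C^1$ loss $\ell$ on $(0,1)$ with $\ell'<0$ is *admissible* if, on some interval $(0,q_0)$, it is convex and $\psi(u)=-u\ell'(u)$ is nondecreasing. Equivalently,
$$1\le \psi(v)/\psi(u)\le v/u\qquad(0<u\le v<q_0).\tag{1}$$
The two extremes are CE, with $\psi=1$, and MAE, with $\psi(u)\propto u$. Focal loss, GCE and SCE are admissible.

**Conventions.** We fix $s>0$ and an admissible $\ell$. The symbols $O$, $o$, $\lesssim$ and $\asymp$ refer to $k\to\infty$ and depend only on $s$ and $\ell$. They are uniform over distributions, minimizers and almost all inputs. For large $k$, every $q_j$ lies in $[e^{-2s}/k,\,e^{2s}/k]\subset(0,q_0)$.

### 3.2 Theoretical Motivation

Call a fixed $W$ *calibrated* if, whenever $p$ has a unique largest entry $p_y$, every unit $z$ minimizing $\sum_jp_j\ell(q_j)$ has $c_y>\max_{j\ne y}c_j$.

**Proposition 3.1.** *Let $k\ge3$ and $s>0$. If all distances $\|w_i-w_j\|$, $i\ne j$, are equal and positive, then $W$ is calibrated for every admissible loss. For CE, no other $W$ is calibrated.*

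The first half is the familiar order-preservation argument (Zhang, 2004). It shows that anchored prototypes make no errors under any noise with $\eta(x)<1/2$, whatever the scale.

The scale is therefore free to be chosen small. Zhou et al. (2022, Theorem 4.4 and Proposition 4.5) bound the excess clean CE risk under symmetric noise of rate $\eta$ by $2\eta s\lambda_{\mathrm{PAL}}/((1-\eta)k-1)$. Here $\lambda_{\mathrm{PAL}}=k\beta$, where
$$\beta=\frac{1-t}{1+(k-1)t}=\frac{e^s-1}{k}+O(k^{-2}),\qquad t=e^{-sk/(k-1)}.\tag{2}$$
We now show that this same $\beta$ is all the noise that learned prototypes can withstand.

## 4. Learning Prototypes with Noisy Labels

### 4.1 The Breakdown Point

**Theorem 4.1 (Below the threshold).** *Fix $s>0$ and an admissible loss.*

*(a) Under arbitrary noise of rate $\eta$, every minimizer satisfies*
$$\mathbb P(\gamma\le0)\le(1+o(1))\,\eta/\beta.$$

*(b) For each $\delta\in(0,1)$ there are $\gamma_0>0$ and $k_0$ with the following property. If $k\ge k_0$ and the noise is $(1-\delta)\beta$-balanced, then every minimizer has $\gamma\ge\gamma_0$ almost surely.*

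For even $k$, split the classes into pairs $\{y,y'\}$. Let $\Pi$ be the permutation matrix that swaps partners, and put
$$\beta_2=\frac{1-t_2}{2+(k-2)t_2}=(1+O(1/k))\,\beta,\qquad t_2=e^{-sk/(k-2)}.$$

**Theorem 4.2 (Total failure at the threshold).** *Fix $s>0$ and an admissible loss. For every sufficiently large even $k$, there are doubly stochastic noise matrices $T$, arbitrarily close to $(1-\beta_2)I+\beta_2\Pi$, for which every minimizer satisfies*
$$z(x)=w_{y'}\ne w_y\qquad\text{almost surely}.$$
*In particular, $\gamma<0$ almost surely. For CE this holds for every $s>0$ and every even $k\ge6$.*

Since $\beta_2<1/2$, anchored prototypes classify every input correctly under the same noise. For CE with $s=1$, a noise rate below $1.8\%$ separates accuracy 1 from accuracy 0 when $k=100$. When $k=1000$, a rate below $0.18\%$ does so.

**Remark.** Theorems 4.1(b) and 4.2 give an all-or-nothing transition for the worst balanced noise. Theorem 4.1(a) shows that unbalanced or instance-dependent noise cannot cause total failure at a lower rate, to first order.

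The value of the threshold has a simple heuristic explanation for CE. Bringing two confusable prototypes to cosine $c$ gains about $s\eta c$ on the flipped labels. It costs about $(e^{sc}-1-sc)/k$ in the softmax denominator. The gain has the larger slope all the way to $c=1$ once $\eta>(e^s-1)/k$. After the pair has merged, an arbitrarily small perturbation of the noise can split its prototypes in one direction and its features in the opposite one.

### 4.2 Why the Loss Does Not Matter

Given $(W,z)$, define
$$N=\mathbb E\sum_jp_j\psi(q_j),\qquad r=\frac{\sum_jp_j\psi(q_j)}{N},\qquad p'_j=\frac{p_j\psi(q_j)}{Nr},\qquad g=r\,(p'-q).$$
The gradient of the conditional risk in $c$ is $-sNg$. Up to a constant, this is the CE gradient for inputs reweighted by $r$ and labels drawn from $p'$.

**Lemma 4.3 (Optimality conditions).** *Every minimizer satisfies the following.*

*(i) $\mathbb E\langle g,c-\hat c\rangle\ge0$ for the cosines $\hat c$ of any other configuration.*

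*(ii) $Wg=\nu z$ almost surely and $\mathbb E[g_jz]=\mu_jw_j$, where $\nu=\langle g,c\rangle\ge0$ and $\mu_j=\mathbb E[g_jc_j]$.*

*(iii) $\mathbb E[\nu\alpha_y^2]+\sum_j\mu_j\alpha_j^2\ge2\,\mathbb E[\alpha_y\langle g,\alpha\rangle]$ for every $\alpha\in\mathbb R^k$.*

A robust loss could still behave differently from CE by giving up on some classes, which would make $r$ far from constant. The next lemma is the global fact that rules this out.

**Lemma 4.4 (Minimizers are spread out).** *If the noise rate is at most $2\beta$, then every minimizer has $\omega:=\|W\|_{\mathrm{op}}^2/k=O(k^{-1/2})$.*

The softmax denominator is then nearly the same at all inputs. A robust loss discounts a wrong label only when the model gives it a low probability. Once two prototypes are close, their labels receive the same weight, so the discount vanishes exactly where it is needed.

### 4.3 Approximate Minimizers

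The negative margins in Theorem 4.2 are tiny. At a constant noise rate they can be bounded away from zero. Let $\bar w=\frac1k\sum_jw_j$, and let $U(W,z)=\mathbb E\langle w_{\tilde y}-\bar w,z\rangle$ be the negative of the multiclass unhinged risk.

**Theorem 4.5.** *Let $0<\eta<1/2$, $M=\lceil16\pi/\eta\rceil$ and $k=M^n$ with $n\ge1$. There is a doubly stochastic noise of rate at most $\eta$ such that every $(W,z)$ with $U\ge\max U-\varepsilon$ has*
$$\mathbb P(\gamma\le-10^{-4}\eta^2)\ge1-C\varepsilon/\eta^3,$$
*where $C$ is an absolute constant. For every $s>0$, a configuration whose CE risk is within $s\varepsilon'$ of the minimum meets this hypothesis with $\varepsilon=\varepsilon'+s/(2n)$.*

**Remark.** This also covers losses outside the admissible class at small scales. A label-symmetric loss of $q$ that is differentiable at the uniform distribution equals $b-as\langle w_{\tilde y}-\bar w,z\rangle+o(s)$ as $s\to0$ with $k$ fixed. If $a>0$, as for NCE and NCE+RCE, the error of its minimizers under this noise tends to 1 as $s\to0$.

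## 5. Conclusion

With learned prototypes, lowering the scale to resist symmetric noise lowers the tolerance to asymmetric noise, and a single constant governs both effects. No loss between CE and MAE changes the threshold. Anchoring removes the conflict.

These are worst-case results for the population risk with unrestricted features. Sharpness is proved for fixed $s$ as $k\to\infty$. Finite samples and training dynamics remain to be studied.

# Appendix

## A. Proof for Theorems and Propositions

Write $\operatorname{avg}_j=\frac1k\sum_j$, $\kappa=k/(k-1)$ and $\Phi(u)=e^u-1-u$. The centered regular simplex with $z=w_y$ has cosines and probabilities
$$c^0=\kappa(e_y-\mathbf 1/k),\qquad q^0=\beta e_y+(1-\beta)\mathbf 1/k.$$
Put $h=q^0_y=(1+O(1/k))e^s/k$.

Consider two cosine vectors $c,\hat c$ with softmax outputs $q,\hat q$. Let $u_j=\log(q_j/\hat q_j)$ and $K=\mathrm{KL}(\hat q\|q)$. Direct calculation, together with boundedness of the logits, gives
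$$u_j=s\big(c_j-\hat c_j-\langle\hat q,c-\hat c\rangle\big)-K,\tag{3}$$
$$K=\sum_j\hat q_j\Phi(u_j)\asymp\operatorname{avg}_ju_j^2\lesssim\operatorname{avg}_j(c_j-\hat c_j)^2.\tag{4}$$
By (1), we have $\psi(q_j)\asymp\psi(h)$, $r\asymp1$ and $1-p'_y\lesssim\eta(x)$.

### A.1 Proof for Proposition 3.1

Suppose all distances are equal and positive, and let $p_y>p_j$. Reflection in $(w_y-w_j)^\perp$ swaps $w_y,w_j$ and fixes the other prototypes. If $c_j>c_y$, reflecting $z$ strictly lowers the risk.

If $c_j=c_y$, the direction $w_y-w_j$ is tangent to the sphere at $z$ and moves $c$ along $e_y-e_j$. The derivative of the risk in this direction is a positive multiple of $-(p_y-p_j)\psi(q_y)<0$. Hence every minimizing $z$ has $c_y>c_j$.

Conversely, let $W$ be calibrated for CE, and let $V=\operatorname{span}\{w_i-w_j\}$. The risk $\log\sum_je^{sc_j}-s\langle Wp,z\rangle$ is convex and depends only on the projection of $z$ onto $V$. This projection ranges over the unit ball of $V$. Let $A:\mathbf 1^\perp\to V$ be the restriction of $W$.

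Suppose $Av=0$ with $v\ne0$. Choose $i,j$ with $v_i>v_j$, and a positive $p$ whose largest entries are exactly $p_i=p_j$. For small $\tau>0$, the vectors $p\pm\tau v$ have the same risk function and different unique modes. This contradicts calibration, so $A$ is bijective.

Fix $i\ne j$, and take a unit $z\in V$ whose largest cosines are exactly $c_i=c_j$. For small $\tau>0$, let $p=q+\tau A^{-1}z$. The gradient of the risk at $z$ is $-s\tau z$, so $z$ minimizes it over the ball. The modes of $p$ lie in $\{i,j\}$, so calibration forces $p_i=p_j$. That is, $\langle e_i-e_j,A^{-1}z\rangle=0$.

The positive multiples of such $z$ form a nonempty open subset of the hyperplane $(A(e_i-e_j))^\perp$ of $V$. Hence $e_i-e_j$ is an eigenvector of $A^\top A$. Non-orthogonal eigenvectors share an eigenvalue, so $A^\top A$ is a positive scalar and all distances agree. ∎

### A.2 Proof for Lemma 4.3

The cosines of a configuration in any dimension can be realized in dimension $k+1$. To do so, project each feature onto the span of the prototypes and restore its norm along one extra axis. We may therefore add dimensions freely.

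For (i), use the prototypes $(\sqrt{1-\tau}\,w_j,\sqrt\tau\,\hat w_j)$ and features $(\sqrt{1-\tau}\,z,\sqrt\tau\,\hat z)$. Their cosines are $(1-\tau)c+\tau\hat c$. Differentiate the risk at $\tau=0^+$.

By (i), $(W,z)$ maximizes $\mathbb E\langle \hat Wg,\hat z\rangle$ with $g$ held fixed. Maximizing separately over $\hat z$ and over each $\hat w_j$ gives (ii).

For (iii), use $(\sqrt{1-\tau\alpha_j^2}\,w_j,\sqrt\tau\,\alpha_j)$ and $(\sqrt{1-\tau\alpha_y^2}\,z,\sqrt\tau\,\alpha_y)$. The derivative of $c_j$ at $\tau=0^+$ is $\alpha_y\alpha_j-\frac12(\alpha_y^2+\alpha_j^2)c_j$, and the derivative of the risk must be nonnegative. ∎

### A.3 Proof for Lemma 4.4

On the range of the $q_j$, the loss varies by $O(\psi(h))$. The noisy and clean risks of any configuration therefore differ by $O(\psi(h)/k)$. Comparison with the simplex gives
$$\mathbb E\,\ell(q_y)\le\ell(h)+O(\psi(h)/k).$$
Convexity gives $\ell(q_y)\ge\ell(h)-\psi(h)(q_y/h-1)$. Thus $V:=k\,\mathbb Eq_y$ satisfies $\log V\ge s-O(1/k)$.

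Let $Q$ have density $kq_y/V$ with respect to the law $\mathbb P$ of $x$. Let $\pi$ be the law of $y$ under $Q$, with entropy $H(\pi)$. Then $\pi_j\asymp1/k$. By data processing,
$$\log V=\mathbb E_Q\log(kq_y)-\mathrm{KL}(Q\|\mathbb P)\le\mathbb E_Q\log q_y+H(\pi).$$
At each input,
$$\log q_y+H(\pi)=s(c_y-\langle\pi,c\rangle)-\mathrm{KL}(\pi\|q).$$
With $m_w=W\pi$ and $m_z=\mathbb E_Qz$, it follows that
$$\frac s2\Big(\|m_w\|^2+\|m_z\|^2+\mathbb E_Q\|(w_y-m_w)-(z-m_z)\|^2\Big)+\mathbb E_Q\mathrm{KL}(\pi\|q)\le s-\log V\lesssim\frac1k.$$

The function $(x,j)\mapsto\log(q_j(x)/\pi_j)$ is bounded. Its squared norm in $L^2(Q\otimes\pi)$ is therefore $\lesssim\mathbb E_Q\mathrm{KL}(\pi\|q)\lesssim1/k$. Centering it in both variables cannot increase this norm, and produces $s\langle w_j-m_w,z-m_z\rangle$.

Replace $z-m_z$ by $w_y-m_w$ and then remove $m_w$, using the last display. This gives $\sum_{i,j}\pi_i\pi_j\langle w_i,w_j\rangle^2\lesssim1/k$. Hence $\omega^2\le\|W^\top W\|_F^2/k^2\lesssim1/k$. ∎

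**Consequences.** We have $\operatorname{avg}_jc_j^2\le\omega$ and $\|Wv\|\le\sqrt{k\omega}\,\|v\|$. Hence
$$kq_j=(1+o(1))e^{sc_j},\qquad \|\bar w\|=o(1),\qquad\|Wq\|=o(1).\tag{5}$$
If moreover $\eta(x)=O(1/k)$ uniformly, Lemma 4.3(ii) shows that $z$ is the normalization of $Wp'-Wq$. In that case
$$\|z-w_y\|\lesssim1/k+\|Wq\|=o(1).\tag{6}$$

### A.4 Proof for Theorem 4.1(a)

We may assume $\eta\le\beta$. Write $\mathbb E'[\cdot]=\mathbb E[r\,\cdot]$, and set
$$\eta'=\mathbb E'(1-p'_y),\qquad a=1-c_y,\qquad m=\mathbb E'z,$$
$$D=\mathbb E'(1-\langle p',c\rangle)=\tfrac12\mathbb E'\sum_jp_j'\|w_j-z\|^2,$$
$$J=\langle q-q^0,c-c^0\rangle=\frac1s\sum_j(q_j-q^0_j)\log\frac{q_j}{q^0_j}.$$
Every term in the last sum is nonnegative, and $sJ\ge\mathrm{KL}(q^0\|q)$. Also $\eta'\lesssim\eta$ and $\mathbb E'a\le D+2\eta'$. Lemma 4.3(i) with $\hat c=c^0$ gives
$$\mathbb E'J\le\mathbb E'\langle p'-q^0,c-c^0\rangle=\kappa\eta'-D+\beta\,\mathbb E'a-(1-\beta)\langle\bar w,m\rangle.\tag{7}$$

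To control the last term, pass from $m$ to $\mathbb E'Wp'$, then to $\mathbb E'w_y$, and then to $\bar w$. Cauchy–Schwarz gives
$$\|m-\bar w\|\le\sqrt{2D}+2\eta'+\sqrt{\omega\operatorname{Var}r}.$$
Therefore
$$-\langle\bar w,m\rangle\le-\tfrac14\|\bar w\|^2+\tfrac13\|m-\bar w\|^2\le-\tfrac14\|\bar w\|^2+\tfrac56D+O(\eta^2+\omega\operatorname{Var}r).$$

By (1) and (3),
$$\frac{Nr}{\psi(h)}=1+O\Big(\eta(x)+\Big|\log\frac{q_y}h\Big|\Big),\tag{8}$$
$$\log\frac{q_y}h=-s(1-\beta)\big(a+\langle\bar w,z\rangle\big)-\mathrm{KL}(q^0\|q).$$
All these quantities are bounded, so $\operatorname{Var}r\lesssim\eta+D+\|\bar w\|^2+\mathbb E'J$. Substitute these estimates into (7). Since $\omega=o(1)$, the error terms can be absorbed, leaving
$$\mathbb E'J+\tfrac17D\le\eta'+o(\eta).$$

In particular $\mathbb Ea\lesssim\eta$. By (5), $\log(q_y/h)=-sa+o(1)$, so averaging (8) gives $N=(1+o(1))\psi(h)$. By (1) and (5), $\psi(q_j)\le(1+o(1))\psi(h)$ for every $j$. Thus $\eta'\le(1+o(1))\eta$, and
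$$\mathbb E[rJ]\le(1+o(1))\eta.$$

Outside a set of probability $O(\eta\sqrt k)=o(\eta/\beta)$, both $a$ and $\eta(x)$ are at most $k^{-1/2}$. There $r=1+o(1)$. If also $\gamma\le0$, then some $j\ne y$ has $c_j=1-o(1)$. For this $j$ we have $kq_j=e^s+o(1)$ and $kq^0_j=1+o(1)$, so its term alone gives $J\ge(1-o(1))\beta$. Markov's inequality completes the proof. ∎

### A.5 Proof for Theorem 4.1(b)

Put $\eta=(1-\delta)\beta$, $\Gamma=W^\top W$, $\bar z=\mathbb Ez$ and $\varphi(v)=v(e^{sv}-1)$. Note that $\varphi(v)\asymp v^2$ on $[-1,1]$. Define
$$\Theta=\max_i\operatorname{avg}_j\Gamma_{ij}^2+\|\bar w\|+\|\bar z\|.$$
By Lemma 4.4, (5) and (6), we have $1/k\le\Theta=o(1)$.

**Step 1: pointwise estimates.** Let $\zeta=\|z-w_y\|$. Then $\operatorname{avg}_jc_j^2\le2\Theta+2\omega\zeta^2$. Writing $e^{sc_j}=1+O(|c_j|)$ gives
$$\|Wq\|\lesssim\|\bar w\|+\sqrt{\omega\operatorname{avg}_jc_j^2}.$$
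So (6) yields $\zeta\lesssim\Theta+\sqrt{\omega\Theta}+\omega\zeta$, whence $\zeta=o(\sqrt\Theta)$.

Consequently $c_j=\Gamma_{yj}+o(\sqrt\Theta)$ and $c_y=1-o(\Theta)$. Consider averages over $j$ with $x$ fixed, or over $x$ with $j$ fixed. In either case, $c_j$ and $c_j^2$ have average $O(\Theta)$, and $|\varphi(c_j)-\varphi(\Gamma_{yj})|$ has average $o(\Theta)$.

It follows that $kq_j=(1+O(\Theta))e^{sc_j}$. By (8), both $r$ and $N/\psi(h)$ equal $1+O(\Theta)$. Thus
$$g_j=(1+O(\Theta))\mathbf 1_{j=y}+n_j-(1+O(\Theta))\,e^{sc_j}/k,\tag{9}$$
where $n_y=0$ and $0\le n_j\le(1+o(1))p_j$.

**Step 2: the means are negligible.** Since the noise is balanced, (9) gives
$$\nu=1+O(\Theta),\qquad k\mu_j=1+O(\Theta),\qquad k\,\mathbb Eg_j=O(\Theta).$$
Because $\sum_jg_j=0$, Lemma 4.3(ii) gives $W\mu=0$. Hence $\|\bar w\|=\|W(\mathbf 1/k-\mu)\|\lesssim\sqrt\omega\,\Theta$. Similarly,
$$\bar z=W\,\mathbb Eg+\mathbb E[(1-\nu)w_y]+\mathbb E[(1-\nu)(z-w_y)],$$
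and each term has norm $o(\Theta)$. So $\|\bar w\|+\|\bar z\|=o(\Theta)$.

**Step 3: moving one class into a new dimension.** Apply Lemma 4.3(iii) with $\alpha=e_i-\mathbf 1/k$. By Step 2,
$$\mathbb E[\nu\alpha_y^2]=\mathbb E[\nu\mathbf 1_{y=i}]-\frac{1+o(1)}{k^2},\qquad\sum_j\mu_j\alpha_j^2=\mu_i-\frac{1+o(1)}{k^2},$$
and $\mathbb E[\alpha_y\langle g,\alpha\rangle]=\mathbb E[g_i\mathbf 1_{y=i}]+o(k^{-2})$. Insert the definitions of $\nu$ and $\mu_i$, and use $g_y(1-c_y)\ge0$. This gives
$$\frac{2-o(1)}{k^2}\le\mathbb E\Big[\mathbf 1_{y=i}\sum_{j\ne i}g_jc_j\Big]+\mathbb E\big[\mathbf 1_{y\ne i}\,g_ic_i\big].\tag{10}$$

Expand both expectations using (9) and $c_je^{sc_j}=c_j+\varphi(c_j)$. The noise terms $n_j$ contribute at most $(1+o(1))\eta/k$ to each. By Step 2, the linear terms are
$$\frac1k\sum_{j\ne i}c_j=-\frac1k+o(\Theta)\ \text{ on }\{y=i\},\qquad\mathbb E[\mathbf 1_{y\ne i}c_i]=-\frac1k+o(\Theta).$$
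With $A_i=\frac1k\sum_{j\ne i}\varphi(\Gamma_{ij})$, each expectation in (10) is therefore at most
$$\frac1k\Big(\eta+\frac1k-A_i+o(\Theta)\Big).$$
Thus $A_i\le\eta+o(\Theta)$ for every $i$.

Now $\Theta\lesssim1/k+\max_iA_i+o(\Theta)$, so $\Theta=O(1/k)$. We conclude that
$$\sum_{j\ne i}\varphi(\Gamma_{ij})\le k\eta+o(1)=(1-\delta)\varphi(1)+o(1).$$
The function $\varphi$ is nonnegative, and it is strictly increasing on $[0,1]$. So all $\Gamma_{ij}$ with $i\ne j$ are bounded away from 1. Together with (6), this gives $\gamma\ge\gamma_0$. ∎

### A.6 Proof for Theorem 4.2

We construct the wrong configuration first, and then a noise matrix that makes it optimal. The parameters are chosen in the order $k$, then a small $\xi\in(0,k^{-2}]$, then a small $\epsilon>0$. Asymptotic estimates below are uniform in $\xi$ and $\epsilon$.

**Step 1: the configuration.** Let $k=2m$ with $m\ge3$. Label the classes $(i,\pm)$ for $i\in\mathbb Z_m$, with partners differing in sign. Let
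$$a_i=\sqrt{\tfrac m{m-1}}\,(e_i-\mathbf 1/m)\in\mathbb R^m,\qquad \Omega=\exp\big(\epsilon(F-F^\top)\big),$$
where $F$ is the cyclic shift. The matrix $\Omega$ is orthogonal and circulant, and it fixes $\mathbf 1$. For small $\epsilon>0$ it moves every $a_i$. Define
$$w^*_{(i,+)}=a_i,\qquad w^*_{(i,-)}=\Omega a_i,\qquad z^*(x)=w^*_{y'}.$$
Let $c^*$ and $q^*$ be the resulting cosines and probabilities. They depend only on $y$.

We have $W^*\mathbf 1=0$. The prototypes form a tight frame for their span, so $P=\frac{m-1}{k}W^{*\top}W^*$ is an orthogonal projection. So is $P'=I-\mathbf 1\mathbf 1^\top/k-P$.

**Step 2: the noise.** Put $\rho_1=1-2\beta_2-\xi$ and $\rho_2=\rho_1-2\xi$, with $\xi$ small enough that $\rho_2>0$. For clean label $y$, define
$$g^*=(\rho_1P-\rho_2P')e_{y'},\qquad p^*=q^*+g^*.$$
The entries of $p^*$ sum to 1. At $\epsilon=0$ we have $P'=(I-\Pi)/2$, and
$$q^*=\beta_2(e_y+e_{y'})+(1-2\beta_2)\frac{\mathbf 1}k,\qquad p^*=(1-\beta_2-2\xi)e_y+(\beta_2+\xi)e_{y'}+\xi\frac{\mathbf 1}k.\tag{11}$$
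So $p^*$ is positive for small $\epsilon$. Define a stochastic matrix by $T_{yj}\propto p^*_j/\psi(q^*_j)$.

The maps $(i,\pm)\mapsto(i+1,\pm)$ and $(i,\pm)\mapsto(-i,\mp)$ preserve $W^{*\top}W^*$ and the pairing. They generate a transitive group. Hence all rows of $T$ have the same normalizing constant, and $T$ is doubly stochastic. By (11), $T$ tends to $(1-\beta_2)I+\beta_2\Pi$ as $\epsilon\to0$ and then $\xi\to0$.

**Step 3: an exact identity.** For any $(W,z)$, put
$$u_j=\log(q_j/q^*_j),\qquad K=\mathrm{KL}(q^*\|q),\qquad S=\mathbb E\langle g^*,c^*-c\rangle=\rho_1-\mathbb E\langle Wg^*,z\rangle.$$
We have
$$k\,\mathbb E\|Wg^*\|^2=\rho_1^2\|WP\|_F^2+\rho_2^2\|WP'\|_F^2,\qquad k=k\|\bar w\|^2+\|WP\|_F^2+\|WP'\|_F^2.$$
Expanding a square therefore gives
$$2\rho_1S=\mathbb E\|\rho_1z-Wg^*\|^2+\rho_1^2\|\bar w\|^2+\frac{\rho_1^2-\rho_2^2}k\|WP'\|_F^2.\tag{12}$$
Since $g^*\perp\mathbf 1$, we also have
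$$-\mathbb E\langle p^*,u\rangle=\mathbb EK+sS.\tag{13}$$

It suffices to show that $\Delta:=\mathbb EK+S$ vanishes at every minimizer. Indeed, $S=0$ gives $W=WP$ and $z=w_{y'}$. Also $K=0$ gives $q_{y'}>q_y$, so $w_{y'}\ne w_y$.

For CE, the rows of $T$ are the vectors $p^*$, and (13) equals $R(W,z)-R(W^*,z^*)$. This proves the claim for CE, for all $s$ and all even $k\ge6$.

**Step 4: general losses.** Let $k$ be large and let $(W,z)$ be a minimizer. Lemma 4.4 and (6) apply. Put $\delta_0=e^{-s}/2$. By (11) and continuity, for small $\epsilon$,
$$p^*_j\le(1-\delta_0)q^*_j\quad(j\ne y),\qquad\|q^*-\mathbf 1/k\|\lesssim1/k.$$
For the partner class this holds because $p^*_{y'}/q^*_{y'}=1-e^{-s}+O(1/k)$ at $\epsilon=0$.

Convexity of $\ell$ gives $\ell(q_j)-\ell(q^*_j)\ge-\psi(q_j^*)(u_j+\Phi(u_j))$. Using minimality, the definition of $T$, (13) and (4), we obtain
$$0\ge\mathbb EK+sS-\mathbb E\sum_jp^*_j\Phi(u_j)\ge\delta_0\,\mathbb EK+sS-\mathbb E\,\Phi(u_y).$$
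Hence $\Delta\lesssim\mathbb Eu_y^2$. We show that $\mathbb Eu_y^2\le o(1)\Delta$, which forces $\Delta=0$. By (3), it is enough to treat the three terms in
$$u_y=s(c_y-c^*_y)-s\langle q^*,c-c^*\rangle-K.$$

*The last term.* By (4), $K\lesssim\omega+1/k=o(1)$. So $\mathbb EK^2\le o(1)\Delta$.

*The middle term.* Since $c^*$ sums to zero,
$$\langle q^*,c-c^*\rangle=\langle\bar w,z\rangle+\langle q^*-\mathbf 1/k,u\rangle/s.$$
The square of the second summand is $\lesssim\|u\|^2/k^2\lesssim K/k$. For the first, (6) and (12) give
$$\mathbb E\langle\bar w,z\rangle^2\le2\|\bar w\|^2\big(\omega+\mathbb E\|z-w_y\|^2\big)\le o(1)S.$$

*The first term.* Let $v=g^*/\rho_1-(P+\frac{\rho_2}{\rho_1}P')e_y$. This vector tends to 0 as $\epsilon\to0$. We have $z-w_y=f+Wv$, where
$$f=(z-Wg^*/\rho_1)-\bar w-(1-\rho_2/\rho_1)WP'e_y.$$
By (12), $\mathbb E\|f\|^2\lesssim S$. In particular $f=0$ for the starred configuration. Since $2(1-c_y)=\|z-w_y\|^2$, it follows that
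$$2(c^*_y-c_y)=\langle f,\ z-w_y+Wv\rangle+v^\top(W^\top W-W^{*\top}W^*)v.\tag{14}$$
Take $\epsilon$ small enough that $\|v\|\le1/k$. By (6), the first summand in (14) then has mean square at most $o(1)S$.

For the second summand, let $C_{k,\xi}$ denote constants that may depend on $k$ and $\xi$, but not on $\epsilon$ or the minimizer. We have
$$z-w_{y'}=(z-Wg^*/\rho_1)-\bar w-(1+\rho_2/\rho_1)WP'e_{y'},$$
$$c-c^*=\big(u-(\operatorname{avg}_ju_j)\mathbf 1\big)/s+\langle\bar w,z\rangle\mathbf 1.$$
By (12) and (4), both vectors have mean square at most $C_{k,\xi}\Delta$. Column $y'$ of $W^\top W-W^{*\top}W^*$ equals $c-c^*-W^\top(z-w_{y'})$. So this matrix has squared Frobenius norm at most $C_{k,\xi}\Delta$.

The square of the second summand in (14) is thus at most $C_{k,\xi}\|v\|^4\Delta$. This is at most $\Delta/k$ for small $\epsilon$, which completes the proof. ∎

### A.7 Proof for Theorem 4.5

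All constants in this proof are absolute. Identify the classes with $\mathbb Z_M^n$, and write $y^+=y+(1,\dots,1)$. Let $\theta=2\pi/M\in[\eta/9,\eta/8]$ and $\sigma=1-3\eta/4$. Define $\chi\in\mathbb C$ by
$$1-\eta+\eta\chi=\sigma e^{i\theta}.$$
Then $|\chi|\le1/4+\theta/\eta\le3/8$.

**The noise.** With probability $\eta$, add to $y$ a vector whose coordinates are independent with law $l\mapsto(1+2\operatorname{Re}(\chi e^{-i\theta l}))/M$. The noise operator multiplies the characters $e^{\pm i\theta y_l}$ by $\sigma e^{\pm i\theta}$. On every other nonconstant character, its eigenvalue has modulus at most $1-\eta+\eta|\chi|^2\le\sigma-\eta/10$.

**Near-maximizers of $U$.** Write $w_y=a_y+f_y$, where $a$ is the projection of $y\mapsto w_y$ onto the characters $e^{\pm i\theta y_l}$. Then
$$b_y:=\mathbb E[w_{\tilde y}\mid y]-\bar w=\sigma a_{y^+}+f'_y,$$
where $f'$ is orthogonal to these characters and $\mathbb E\|f'_y\|^2\le(\sigma-\eta/10)^2\,\mathbb E\|f_y\|^2$. Therefore
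$$2\sigma(\sigma-U)=\sigma^2-\mathbb E\|b_y\|^2+\mathbb E\|\sigma z-b_y\|^2\ge\frac{\sigma\eta}{10}\mathbb E\|f_y\|^2+\mathbb E\|\sigma z-b_y\|^2.$$
The value $U=\sigma$ is attained by
$$w_y=n^{-1/2}(\cos\theta y_l,\ \sin\theta y_l)_{l\le n},\qquad z=w_{y^+}.\tag{15}$$
So $\max U=\sigma$, and $U\ge\sigma-\varepsilon$ implies
$$\mathbb E\|f_y\|^2+\mathbb E\|z-w_{y^+}\|^2=O(\varepsilon/\eta).$$

**Consecutive prototypes are separated.** On each orbit of $y\mapsto y^+$, the vectors $a_y$ are the values of an ellipse $a(\tau)=v_1\cos\tau+v_2\sin\tau$ at $M$ equally spaced angles. The function $\|a(\tau)\|^2-1$ has only the frequencies $0,\pm2$. Its supremum norm is therefore at most $\sqrt3$ times its root mean square over these angles.

Also $\big|\|a_y\|-1\big|\le\|f_y\|$. Hence $\|a(\tau)\|\ge1/2$ for all $\tau$, provided the mean of $\|f_y\|^2$ on the orbit is below a suitable constant. This holds on all but an $O(\varepsilon/\eta)$ fraction of the orbits. Since
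$$a(\tau+\theta)-a(\tau)=2\sin(\theta/2)\,a(\tau+\theta/2+\pi/2),$$
on those orbits we have $\|a_{y^+}-a_y\|\ge\sin(\theta/2)\ge\eta/20$.

By Markov's inequality, outside an event of probability $O(\varepsilon/\eta^3)$, the norms $\|f_y\|$, $\|f_{y^+}\|$ and $\|z-w_{y^+}\|$ are in addition at most $\eta/100$. Then $\|z-w_y\|\ge\eta/50$, and
$$\gamma\le\tfrac12\big(\|z-w_{y^+}\|^2-\|z-w_y\|^2\big)\le-10^{-4}\eta^2.$$

**Cross-entropy.** By Jensen's inequality, every configuration has CE risk at least $\log k-sU$. For (15) and uniform $j$, the cosine $c_j$ is an average of $n$ independent centered variables in $[-1,1]$. Hoeffding's lemma therefore bounds the CE risk of (15) by $\log k-s\sigma+s^2/(2n)$. So a CE risk within $s\varepsilon'$ of the minimum implies $U\ge\sigma-\varepsilon'-s/(2n)$. ∎
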